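\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\e}{\varepsilon}
\newcommand{\Gs}{G^\star}
\newcommand{\ps}{p^\star}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\KL}{\mathrm{KL}}

\title{Bilateral Trade with Regular Valuations:\\ A Phase Transition in the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mediator who repeatedly posts one price to a seller and a buyer has to learn which price maximizes the gain from trade. Cesa-Bianchi, Cesari, Colomboni, Fusco, and Leonardi (2021) showed that, for independent valuations with bounded densities, the regret is of order $T^{1/2}$ under full feedback and $T^{2/3}$ under realistic (accept/reject) feedback. Their hard instances are irregular, and in other pricing problems the regularity assumptions of mechanism design give much faster rates.

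We determine how far these assumptions improve the two rates. Let the seller's virtual cost have slope at least $\alpha$ and the buyer's virtual value slope at least $\beta$, where by symmetry $\alpha\ge\beta>0$. The regret is governed by the product $\alpha\beta$. Under realistic feedback the minimax regret is:
\begin{itemize}
\item $\Theta(T^{2/3})$ if $\alpha\beta<1$;
\item $\Theta(T^{2/3}/\ln T)$ if $\alpha=\beta=1$, so monotone hazard rates, and even log-concave densities, save exactly one logarithm;
\item $\Theta(T^{1-\alpha/3})$ if $\alpha\beta=1$ and $1<\alpha<3/2$, so every exponent between $1/2$ and $2/3$ occurs;
\item $\widetilde\Theta(T^{1/2})$ in all other cases.
\end{itemize}
Under full feedback we find the minimax regret up to constant factors for every $(\alpha,\beta)$. It falls from $T^{1/2}$ to $T^{1/3}$ across the same hyperbola.
\end{abstract}

\section{Introduction}

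In bilateral trade, a seller with private cost $S$ meets a buyer with private value $B$. Incentive compatibility, individual rationality, and budget balance are in general incompatible with full efficiency \cite{MS83}. A simple mechanism with the first three properties posts a price $p$ and lets the agents trade when $S\le p\le B$. Welfare then increases by $B-S$, the \emph{gain from trade}.

Cesa-Bianchi et al.\ \cite{CCCFL21} asked how quickly the best price can be learned from $T$ such meetings. When valuations are i.i.d.\ and revealed after each round (\emph{full feedback}), the minimax regret is of order $T^{1/2}$. When the learner sees only who accepted (\emph{realistic feedback}), it is of order $T^{2/3}$, provided that $S$ and $B$ are independent and have bounded densities. The second lower bound has a cause specific to this problem. The gain at a price depends on the whole tails of $S$ and $B$, and these can be observed only by posting bad prices.

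Both lower bounds use densities supported on several disjoint intervals, which give the expected gain two separate peaks. Such distributions violate the usual assumptions of mechanism design: regularity, monotone hazard rates (MHR), and log-concavity. Elsewhere these assumptions matter a great deal. Regularity lowers the regret of one-sided pricing from $T^{2/3}$ to $T^{1/2}$ \cite{KL03,SW24}. For a broker who maximizes profit in bilateral trade, regularity gives $T^{3/5}$ and MHR gives $T^{1/2}$ \cite{BDFL26}.

We show that the gain from trade behaves differently. Regularity does not help at all, and MHR saves one logarithm. Polynomial improvements require a joint condition on the two sides of the market, which we identify.

\subsection{Overview of the Results}

Call a market \emph{$(\alpha,\beta)$-regular} if $S$ and $B$ are independent, the virtual cost has slope at least $\alpha$, and the virtual value has slope at least $\beta$. This is the scale of strong regularity of Cole and Roughgarden \cite{CR14}. Slope $0$ is ordinary regularity, slope $1$ is MHR, and a uniform distribution has slope $2$. Table~\ref{tab} gives the minimax regret for all positive slopes. No bound on the densities is assumed.

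\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $\alpha\beta<1$ & $\alpha=\beta=1$ (MHR) & $\alpha\beta=1$, $\alpha>1$ & $\alpha\beta>1$\\ \hline
\textbf{Full} & $T^{1/2}$ & $T^{1/2}/\ln T$ & $T^{\max\{1-\alpha/2,\,1/3\}}$ & $T^{1/3}$\\ \hline
\textbf{Realistic} & $T^{2/3}$ & $T^{2/3}/\ln T$ & $T^{\max\{1-\alpha/3,\,1/2\}}$ & $T^{1/2}$\\ \hline
\end{tabular}
\caption{Minimax regret for $\alpha\ge\beta>0$. The bounds match up to constants depending on $(\alpha,\beta)$, except that a factor $\ln^{3/2}T$ remains where the realistic rate is $T^{1/2}$.}
\label{tab}
\end{table}

\begin{itemize}
\item The lower bounds (Theorems~\ref{thm:lower-full} and~\ref{thm:lower-real}) hold even if the seller's distribution is known. The first column implies that ordinary regularity improves neither rate of \cite{CCCFL21}. The second column holds already for log-concave densities.
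\item Under full feedback, the algorithm Follow the Best Price of \cite{CCCFL21} is optimal in every class, without knowing $\alpha$ or $\beta$ (Theorem~\ref{thm:fbp}).
\item Under realistic feedback, their algorithm Scouting Bandits is optimal when $\alpha\beta<1$ (Theorem~\ref{thm:sb}). For $\alpha\beta\ge1$ we give a new algorithm, Scouting Bisection (Theorem~\ref{thm:bis}).
\end{itemize}

\subsection{Technical Challenges}

\paragraph{The threshold.} Let $G(p)$ be the expected gain, $V(p)$ the probability of trade, and $\lambda_S,\lambda_B$ the two hazard rates. We bound the derivative of $G'/V^2$ above by a negative multiple of
\[
\alpha\lambda_S^2-2\lambda_S\lambda_B+\beta\lambda_B^2 .
\]
This form is positive semidefinite exactly when $\alpha\beta\ge1$. In that case $G$ is concave in the variable $\int V^2\dif p$, so the two-peak instances of \cite{CCCFL21} cannot occur.

\paragraph{Lower bounds.} We replace the two peaks by a plateau. A power-law seller and a Pareto buyer whose slopes multiply to $1$ make $G$ constant on an interval, and so do two exponential distributions. A change in the buyer's tail tilts the plateau and cannot be seen from it. These distributions are unbounded, however, and truncating them also tilts the plateau. To keep that tilt below $\e$ we use a support of length $O(1)$ below the hyperbola, $O(\ln(1/\e))$ at the MHR point, and $O(\e^{1-\alpha})$ on the rest of the hyperbola. Rescaling to $[0,1]$ divides the regret by this length.

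\paragraph{Upper bounds.} On the hyperbola there is no uniform curvature. We show that bounded support forces curvature at a rate depending on the mean surplus of a trade, so a market can be flat only when little is at stake. The algorithm must also explore the tails at the scale of that surplus.

\subsection{Further Related Work}

The journal version \cite{CCCFL24} of \cite{CCCFL21} removes the logarithmic factors from the upper bounds. Later work changes the benchmark \cite{AFF22}, the adversary \cite{CCCFL23}, or the budget constraint \cite{BCCF24,CJLZ25}. For independent valuations the rate remains $T^{2/3}$ even under global budget balance \cite{CJLZ25}. Faster rates are known in brokerage, where the traders are identically distributed and can exchange roles \cite{BCC24}.

The closest work is that of Br\"ustle et al.\ \cite{BDFL26} on profit. Profit can be computed from the feedback, so the difficulty with tails does not arise there. Shi et al.\ \cite{SLW26} study the sample complexity of the second-best mechanism under regularity. In one-sided pricing, regularity and MHR reduce the number of samples and queries needed \cite{HMR18,PSTW23}. We know of no earlier bounds that exploit these assumptions for the regret of \cite{CCCFL21}.

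We use the decomposition of the gain and the idea of scouting from \cite{CCCFL21}. Estimating its integrals from the endpoints of an interval of candidate prices appears in \cite{CJLZ25}. The other borrowed tools are standard: peeling for empirical maximizers \cite{MN06}, interval elimination for unimodal bandits \cite{YM11}, and two-point testing as in \cite{BR12}.

\section{The Bilateral Trade Learning Protocol}

In round $t$ the learner posts $P_t\in[0,1]$ to a fresh pair $(S_t,B_t)$, an independent copy of $(S,B)\in[0,1]^2$. The gain is $\GFT_t(P_t)$, where $\GFT_t(p)=(B_t-S_t)\ind\{S_t\le p\le B_t\}$. Write $G(p)=\E[\GFT_1(p)]$, let $\ps$ be a maximizer, and put
\[
\Gs=G(\ps),\qquad \Delta(p)=\Gs-G(p),\qquad R_T=\E\sum_{t=1}^T\Delta(P_t).
\]

\subsection{Feedback}
Under \emph{full feedback} the learner observes $(S_t,B_t)$ after round $t$. Under \emph{realistic feedback} it observes the two bits $\ind\{S_t\le P_t\}$ and $\ind\{P_t\le B_t\}$.

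\subsection{Environment}
Let $F(p)=\P[S\le p]$ be the supply and $D(p)=\P[B\ge p]$ the demand. Put $\varphi_\alpha(z)=(z^{\alpha-1}-1)/(\alpha-1)$, with $\varphi_1=\ln$.

\begin{definition}
A market is \emph{$(\alpha,\beta)$-regular} if $S$ and $B$ are independent and atomless, $\varphi_\alpha\circ F$ is concave on $\{F>0\}$, and $\varphi_\beta\circ D$ is concave on $\{D>0\}$.
\end{definition}

Such valuations have densities $f$ and $g$, which we take to be the right derivatives of $F$ and $-D$. The definition says that
\begin{equation}\label{eq:reg}
fF^{\alpha-2}\ \text{is nonincreasing on }\{F>0\},\qquad gD^{\beta-2}\ \text{is nondecreasing on }\{D>0\}.
\end{equation}
For smooth densities this means $(p+F/f)'\ge\alpha$ and $(p-D/g)'\ge\beta$ on the supports. The class shrinks as $\alpha$ or $\beta$ grows. Independent valuations with log-concave densities form a $(1,1)$-regular market \cite{BB05}.

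We write $R_T^\star$ for the minimax regret over $(\alpha,\beta)$-regular markets. The reflection $(S,B)\mapsto(1-B,1-S)$ exchanges the two parameters, so we assume $\alpha\ge\beta>0$ throughout. When $\alpha\beta=1$ we write $\rho=\alpha-1=1/\beta-1$. The letters $c,C$ denote positive constants that depend only on $(\alpha,\beta)$ and may change between lines. The horizon $T$ exceeds such a constant.

\section{The Curvature Lemma}

Let $I(p)=\int_{-\infty}^pF$ and $J(p)=\int_p^\infty D$. Writing $B-S=(B-p)+(p-S)$ and using independence gives the decomposition of \cite{CCCFL21}:
\begin{equation}\label{eq:dec}
G=FJ+DI,\qquad\text{hence}\qquad G'=fJ-gI .
\end{equation}
Where the denominators are positive, define
\[
\lambda_S=\frac fF,\quad \lambda_B=\frac gD,\quad \lambda=\lambda_S+\lambda_B,\qquad a=\frac IF,\quad b=\frac JD,\quad m=a+b,\qquad V=FD .
\]
Then $G=Vm$, and $m\le1$ is the mean surplus given that a trade occurs. The gain is positive exactly on the open interval $\mathcal U=\{V>0\}$. We assume that $\mathcal U$ is nonempty, since otherwise the regret is zero.

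\begin{lemma}\label{lem:basic}
Every $(\alpha,\beta)$-regular market has the following properties.
\begin{enumerate}
\item[(i)] $\alpha\lambda_Sa\le1$ and $\beta\lambda_Bb\le1$.
\item[(ii)] If $\alpha\beta=1$, then $1-\beta\lambda_Bb\ge(1+(1-\beta)\lambda_B)^{-1/\rho}$. For $\rho=0$ the right side means $e^{-\lambda_B}$.
\item[(iii)] If $\alpha\beta=1$, $k\ge1$ and $k\rho<1$, then, with $C$ depending also on $k$,
\[
\int_0^1s^kD(p+s)\dif s\le CJ(p)b(p)^k,\qquad \int_0^1s^kF(p-s)\dif s\le CI(p)a(p)^k .
\]
\item[(iv)] The grid $\{0,1/K,\dots,1\}$ contains a price with $\Delta\le(2+1/\beta)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $s\ge p$ with $D(s)>0$, \eqref{eq:reg} gives $g(p)D(p)^{\beta-2}D(s)\le g(s)D(s)^{\beta-1}$. Integrating in $s$ gives $gD^{\beta-2}J\le D^\beta/\beta$ at $p$. The seller's bound is symmetric.

(ii) The concave function $\varphi_\beta\circ D$ lies below its tangent at $p$. Thus
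\[
D(p+s)\le D(p)\bigl(1+(1-\beta)\lambda_B(p)s\bigr)^{-1/(1-\beta)},
\]
or $D(p+s)\le D(p)e^{-\lambda_B(p)s}$ if $\beta=1$. Integrate over $s\in[0,1]$ and use $D(p+s)=0$ for $s>1$.

(iii) By (i), $b'=\lambda_Bb-1\le\rho$. Since $-J'/J=1/b$, we get $J(p+s)\le J(p)(1+\rho s/b(p))^{-1/\rho}$, or $J(p+s)\le J(p)e^{-s/b(p)}$ if $\rho=0$. The first integral equals $k\int_0^1 s^{k-1}J(p+s)\dif s$, which proves its bound. The second follows in the same way from $-a'\le1/\alpha-1\le\rho$.

(iv) Let $h=1/K$, and let $p\le\ps\le q$ be adjacent grid points. Put $x=F(\ps)-F(p)$ and $y=D(\ps)-D(q)$. By \eqref{eq:dec},
\[
\Delta(p)\le\int_p^{\ps}fJ\le xJ(\ps)+h,\qquad \Delta(q)\le yI(\ps)+h .
\]
By (i), $xI(\ps)\le\int_p^{\ps}f\cdot(I+h)\le(1+1/\alpha)h$, and likewise $yJ(\ps)\le(1+1/\beta)h$. The smaller of $xJ(\ps)$ and $yI(\ps)$ is at most their geometric mean, which is therefore at most $(1+1/\beta)h$.
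\end{proof}

For $\alpha\beta\ge1$ define the nondecreasing function $\mu:(0,1]\to(0,1]$ by
\[
\mu(z)=\begin{cases}1&\text{if }\alpha\beta>1,\\ z^{1/\rho}&\text{if }\alpha\beta=1\text{ and }\rho>0,\\ e^{-3/z}&\text{if }\alpha=\beta=1.\end{cases}
\]

\begin{lemma}[Curvature Lemma]\label{lem:curv}
Let $w=G'/V^2$ and $Q=\alpha\lambda_S^2-2\lambda_S\lambda_B+\beta\lambda_B^2$. In the sense of measures on $\mathcal U$,
\begin{equation}\label{eq:curv}
Vw'\le-mQ-\lambda_S(1-\alpha\lambda_Sa)-\lambda_B(1-\beta\lambda_Bb).
\end{equation}
If $\alpha\beta\ge1$, then $w$ is nonincreasing, and
\begin{equation}\label{eq:curv2}
w'\le-c\,\mu(m)\,\lambda^2\,G/V^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dec},
\[
w=(fF^{\alpha-2})\cdot F^{-\alpha}D^{-2}J-(gD^{\beta-2})\cdot D^{-\beta}F^{-2}I .
\]
The factors in parentheses are monotone by \eqref{eq:reg}, and their variation can only decrease $w$. The remaining factors are positive and locally Lipschitz. Differentiating only these gives
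\[
Vw'\le\bigl(-\alpha\lambda_S^2b+2\lambda_S\lambda_Bb-\lambda_S\bigr)+\bigl(-\beta\lambda_B^2a+2\lambda_S\lambda_Ba-\lambda_B\bigr),
\]
which rearranges to \eqref{eq:curv}.

Let $\alpha\beta\ge1$. All three terms on the right of \eqref{eq:curv} are then nonpositive. It suffices to show that one of them is at most $-c\mu(m)m\lambda^2$, and we may assume $\lambda>0$. If $\alpha\beta>1$, then $Q\ge c\lambda^2$.

If $\alpha\beta=1$, then $Q=\alpha(\lambda_S-\beta\lambda_B)^2$. This is at least $c\lambda^2$ unless $\beta\lambda_B/2\le\lambda_S\le2\beta\lambda_B$. In that case Lemma~\ref{lem:basic}(i) gives $m\le(2+\alpha)/\lambda_B$. Hence $\lambda_B\ge cm\lambda^2$, and Lemma~\ref{lem:basic}(ii) gives $1-\beta\lambda_Bb\ge c\mu(m)$.
\end{proof}

We measure distances in $\mathcal U$ by $\tau=\ln(F/D)$. This function is nondecreasing, and $\tau'=\lambda$. Let $L(\e)=\{p\in[0,1]:\Delta(p)\le\e\}$.

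\begin{lemma}[Near-optimal prices]\label{lem:level}
Let $\alpha\beta\ge1$. Then every $L(\e)$ is an interval. Suppose that $0<\e\le\Gs/2$, write $L(\e)=[l,r]$, and put
\[
d=\tau(r)-\tau(l),\qquad\delta=\min\{d,1\},\qquad\bar m=\max_{[l,r]}m,\qquad\bar\mu=\mu(\bar m/6).
\]
Then:
\begin{enumerate}
\item[(a)] $\Gs\le2\bar m\,e^{-d/2}$;
\item[(b)] $\Gs\delta^2\le C\e/\bar\mu$;
\item[(c)] $|G'(p)|\min\{p-l,r-p\}\le C\e\ln(1/\e)$ for all $p\in[l,r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $w$ is nonincreasing, $G$ is first nondecreasing and then nonincreasing. So $L(\e)$ is an interval. On $[l,r]$ we have $G\ge\Gs/2$.

(a) We have $F(l)D(r)\le e^{-d}$, so $V\le e^{-d/2}$ at one of the two endpoints. At that endpoint $\Gs/2\le Vm$.

(b) Take a subinterval $Z\subset[l,r]$ of $\tau$-length $\delta$ that contains a maximizer of $m$. On $Z$, each of $F,D,V$ varies by a factor at most $e$. Therefore $m=G/V\ge\bar m/6$ on $Z$. Let $z$ split $Z$ into halves of equal $\tau$-length. We treat the case $G'(z)\le0$, in which $G'\le0$ on the right half. The other case is the mirror image, on the left half. We claim that on the right half
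\begin{equation}\label{eq:slope}
-G'(p)\ge c\,\bar\mu\,\Gs\lambda(p)\bigl(\tau(p)-\tau(z)\bigr).
\end{equation}
Integrating gives $\e\ge c\bar\mu\Gs\delta^2$, which is (b).

To prove the claim, let $A$ be a large constant. By \eqref{eq:curv2}, $-G'(p)\ge c\bar\mu\Gs\int_z^p\lambda^2$. This gives \eqref{eq:slope} if $\lambda\ge\lambda(p)/A$ throughout $[z,p]$.

Otherwise $\lambda(s)<\lambda(p)/A$ for some $s\in[z,p]$. By \eqref{eq:reg}, $f(p)\le Cf(s)$. For $A$ large, this gives $\lambda_S(p)\le C\lambda(s)\le\lambda(p)/2$. Hence $\lambda_B(p)\ge\lambda(p)/2$ and $g(s)\le(2e/A)g(p)$. Using $G'(s)\le0$, and taking $A$ large again,
\[
f(p)J(p)\le Cf(s)J(s)\le Cg(s)I(s)\le\tfrac12g(p)I(p).
\]
Thus $-G'(p)\ge\frac14V(p)\lambda(p)a(p)$. It remains to show that $a(p)\ge c\bar m(\tau(p)-\tau(z))$.

If $a(t)>b(t)$ for some $t\in[z,p]$, then $a(p)\ge a(t)/e\ge\bar m/(12e)$, which suffices. If instead $a\le b$ on $[z,p]$, then $G'\le0$ gives $\lambda_Sb\le\lambda_Ba\le\lambda_Bb$ there. By Lemma~\ref{lem:basic}(i), $\lambda m\le4/\beta$ on $[z,p]$. Hence $\bar m(\tau(p)-\tau(z))\le C(p-z)$, while $a(p)\ge(p-z)/e$.

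(c) Put $h=\min\{\beta m(p),p-l,r-p\}$. We have $|m'|=|\lambda_Bb-\lambda_Sa|\le1/\beta$. So for $|s-p|\le h$ we get $m(s)\le2m(p)$ and $V(s)\ge V(p)/4$. Since $w$ is nonincreasing, on one of $[p-h,p]$ and $[p,p+h]$ the derivative $G'$ has constant sign and magnitude at least $|G'(p)|/16$. Therefore $h|G'(p)|\le16\e$.

As $\alpha\ge1$, the function $\ln F$ is concave, and $\ln F(p)-\ln F(l)\le d$. For $p>l$ this gives
\[
m(p)\ge\int_l^p\frac{F(s)}{F(p)}\dif s\ge\int_l^pe^{-d(p-s)/(p-l)}\dif s\ge\frac{p-l}{1+d}.
\]
Finally, (a) gives $d\le2\ln(2/\Gs)\le2\ln(1/\e)$.
\end{proof}

\section{Full-Feedback Setting}

\subsection{Follow the Best Price}

Follow the Best Price \cite{CCCFL21} posts a price $P_{t+1}$ that maximizes $\sum_{i\le t}\GFT_i(p)$ over $[0,1]$.

\begin{theorem}\label{thm:fbp}
In every $(\alpha,\beta)$-regular market, the regret of Follow the Best Price is at most $C$ times the rate in the first row of Table~\ref{tab}.
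\end{theorem}

\begin{proof}
We use a standard maximal inequality. Let $X_1,\dots,X_t$ be i.i.d., let $h$ be a bounded function, and let the sets $A_p\subset A$ be nested. Then
\begin{equation}\label{eq:max}
\E\sup_p\Bigl|\frac1t\sum_{i=1}^t(h\ind_{A_p})(X_i)-\E(h\ind_{A_p})(X_1)\Bigr|^2\le\frac{16}t\,\E(h^2\ind_A)(X_1).
\end{equation}
Indeed, symmetrization costs a factor $4$. Given the sample, the symmetrized sums are partial sums of independent centered variables, so Doob's inequality applies.

For $p\ge\ps$,
\[
\GFT_i(p)-\GFT_i(\ps)=(B_i-S_i)_+\bigl(\ind\{\ps<S_i\le p\}-\ind\{\ps\le B_i<p\}\bigr),
\]
and a similar identity holds for $p\le\ps$. Applying \eqref{eq:max} to these four nested families gives $\E\Delta(P_{t+1})\le C/\sqrt t$. This recovers the known $O(\sqrt T)$ bound \cite{CCCFL24} and settles $\alpha\beta<1$.

Now let $\alpha\beta\ge1$ and define
\[
v(\e)=\E\bigl[(B-S)_+^2\bigl(\ind\{S\in L(\e)\}+\ind\{B\in L(\e)\}\bigr)\bigr].
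\]
If $\e/2<\Delta(P_{t+1})\le\e$, then at some $p\in L(\e)$ the empirical mean of $\GFT_i(p)-\GFT_i(\ps)$ exceeds its expectation by more than $\e/2$. Since $L(\e)$ is an interval, \eqref{eq:max} bounds the probability of this by $Cv(\e)/(t\e^2)$. So for every $\e_0>0$,
\begin{equation}\label{eq:peel}
\E\Delta(P_{t+1})\le\e_0+\frac Ct\sum_{j\ge1:\ 2^j\e_0\le2}\frac{v(2^j\e_0)}{2^j\e_0}.
\end{equation}

By independence,
\begin{equation}\label{eq:v}
v(\e)=\int_{L(\e)}\bigl(f(p)\,\E(B-p)_+^2+g(p)\,\E(p-S)_+^2\bigr)\dif p\le\int_{L(\e)\cap\mathcal U}G\dif\tau .
\end{equation}
If $\alpha\beta=1$ and $\rho<1$, Lemma~\ref{lem:basic}(iii) with $k=1$ lets us replace $G$ by $CGm$ in the last integral.

Suppose first that $\e>\Gs/2$. Since $G\le V\le e^{-|\tau|}$, we have $G\le\sqrt{\Gs}e^{-|\tau|/2}$. Hence $v(\e)\le4\sqrt{\Gs}\le6\sqrt\e$.

Suppose next that $\e\le\Gs/2$. For $\theta\in[0,1/2]$ we have $d\le C\delta^{2\theta}e^{d/4}$. A weighted geometric mean of (a) and (b) in Lemma~\ref{lem:level} therefore gives
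\[
\Gs d\le C\,\bar m^{1-\theta}(\e/\bar\mu)^\theta .
\]
We combine this with \eqref{eq:v}.
\begin{itemize}
\item If $\alpha\beta>1$, or $\alpha\beta=1$ and $\rho\ge1$, then $\bar\mu\ge c\bar m$. With $\theta=1/2$ we get $v(\e)\le C\e^{\theta}$.
\item If $\alpha\beta=1$ and $0<\rho<1$, then $v(\e)\le C\bar m^{2-\theta\alpha/\rho}\e^\theta$. With $\theta=\min\{1/2,2\rho/\alpha\}$ we get $v(\e)\le C\e^\theta$.
\item Let $\alpha=\beta=1$. If $\bar m\le36/\ln(1/\e)$, then $\theta=0$ gives $v(\e)\le C\bar m^2$. Otherwise $\bar\mu\ge\sqrt\e$, and $\theta=1/2$ gives $v(\e)\le C\e^{1/4}$. In both cases $v(\e)\le C/\ln^2(4/\e)$.
\end{itemize}
These three bounds thus hold for all $\e\le2$. In the first two cases, \eqref{eq:peel} with $\e_0=t^{-1/(2-\theta)}$ gives $\E\Delta(P_{t+1})\le C\e_0$. Here $1/(2-\theta)$ equals $2/3$ or $\min\{2/3,\alpha/2\}$, respectively. In the third case the same conclusion holds with $\e_0=1/(\sqrt t\ln(3t))$. Summing over $t$ proves the theorem.
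\end{proof}

\subsection{Lower Bounds Under Full Feedback}

\begin{theorem}\label{thm:lower-full}
Under full feedback, $R_T^\star$ is at least $c$ times the rate in the first row of Table~\ref{tab}, even if the seller's distribution is known. For $\alpha=\beta=1$ this holds already for log-concave densities.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:plateau} builds two markets on an interval of length $N(\e)$. Their gains have slopes of order $\e$ and opposite signs on a common plateau, and their KL divergence is $O(\e^2)$. For $\e=cT^{-1/2}$ they cannot be told apart reliably. After rescaling, the regret is at least $c\e T/N(\e)$. The bound $T^{1/3}$ comes from a small bump near the optimum of a smooth market. Complete proofs are in Appendices~\ref{app:two}--\ref{app:smooth}.
\end{proof}

\section{Realistic-Feedback Setting}

\subsection{Scouting Bandits Without a Density Bound}

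In the analysis of Scouting Bandits \cite{CCCFL21,CCCFL24}, the density bound serves only to control the discretization error. Lemma~\ref{lem:basic}(iv) can take its place.

\begin{theorem}\label{thm:sb}
Under realistic feedback, $R_T^\star\le CT^{2/3}$ for all $\alpha\ge\beta>0$.
\end{theorem}

\begin{proof}
Post $T_0=\lceil T^{2/3}\rceil$ uniform prices. Estimate $I(p)$ and $J(p)$ by the frequencies $\widehat I(p)$ of $S_t\le P_t\le p$ and $\widehat J(p)$ of $p\le P_t\le B_t$. By \eqref{eq:max}, each has expected uniform error at most $4/\sqrt{T_0}$.

Then play on the grid of mesh $1/K$, with $K=\lceil T^{1/3}\rceil$, using the rewards $\ind\{S_t\le p\}\widehat J(p)+\ind\{p\le B_t\}\widehat I(p)$. The algorithm MOSS \cite{AB09} has regret $O(\sqrt{KT})$ on $K+1$ arms with bounded i.i.d.\ rewards. By \eqref{eq:dec} and Lemma~\ref{lem:basic}(iv), $R_T\le T_0+C(T/\sqrt{T_0}+T/K+\sqrt{KT})$.
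\end{proof}

\subsection{Scouting Bisection}

Let $\alpha\beta\ge1$, let $K=\lceil\sqrt T\rceil$, and let $\mathcal P=\{0,1/K,\dots,1\}$. The algorithm maintains a precision $\e$ and an interval $W=[l,r]$ with endpoints in $\mathcal P$. It leaves $W$ only to estimate the two numbers $I(l)$ and $J(r)$.

Given estimates $\widehat I,\widehat J\in[0,1]$ of these numbers, a \emph{probe} of $p\in W$ takes two rounds. Post $p$, and call the seller's and buyer's bits $X,Y$. Then post a uniform $U\in W$, and call the bits $X',Y'$. Output
\[
X\bigl(\widehat J+(r-l)Y'\ind\{U>p\}\bigr)+Y\bigl(\widehat I+(r-l)X'\ind\{U\le p\}\bigr)\in[0,3].
\]
By \eqref{eq:dec} the output has mean $G(p)+\mathcal E(p)$, where
\[
\mathcal E(p)=\bigl(\widehat J-J(r)\bigr)F(p)+\bigl(\widehat I-I(l)\bigr)D(p).
\]
Comparisons between prices are affected only by the oscillation $\operatorname{osc}\mathcal E=\max_W\mathcal E-\min_W\mathcal E$.

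The final precision $\e_T$ and the scouting parameters $\sigma,k,\psi$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Case & $\e_T$ & $\sigma$ & $k$ & $\psi(\e)$\\ \hline
A: $\alpha=\beta=1$ & $T^{-1/3}/\ln T$ & $1/\ln(1/\e)$ & $2$ & $\sigma^3$\\
B: $\alpha\beta=1$, $1<\alpha<3/2$ & $T^{-\alpha/3}$ & $\e^{\rho/\alpha}$ & $\min\{2,1/\rho-1\}$ & $\sigma^3$\\
C: all other $\alpha\beta\ge1$ & $T^{-1/2}\ln^{3/2}T$ & $\e$ & $1$ & $\e\ln T$\\ \hline
\end{tabular}
\end{center}
Put $\Lambda(\e)=\sqrt{T\psi(\e)/\e}$. Let $\pi$ be the density on $[0,1]$ proportional to $(\sigma+s)^{-k}$. Let $C_0$ be a large constant and $\nu=1/(C_0\ln T)$. The \emph{net} of $W$ consists of $l$, $r$, and the points of $W$ at distance $\lceil(1+\nu)^i\rceil/K$ from $l$ or $r$, for integers $i\ge0$. It has $O(\ln^2T)$ points.

\paragraph{Algorithm (Scouting Bisection).} Run the following steps until the horizon ends.
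\begin{enumerate}
\item \emph{Warm-up.} With $W=[0,1]$ and $\widehat I=\widehat J=0$, probe all points of $\mathcal P$ in sweeps. Stop after the first sweep at which some point has output $1$ at least $n_0=\lceil C_0\ln T\rceil$ times. Let $\Gamma$ be the largest empirical mean. Set $\e=\Gamma/4$, and let $W$ be the convex hull of the points with empirical mean at least $7\Gamma/8$.
\item \emph{Epochs.} While $\e\ge\e_T$, repeat:
\begin{enumerate}
\item \emph{Scout.} Draw $n=\lceil\Lambda(\e)/\Gamma\rceil$ independent offsets $s\sim\pi$. For each, post $\min\{r+s,1\}$ and record the buyer's bit divided by $\pi(s)$. Let $\widehat J$ be the average, clipped to $[0,1]$. Obtain $\widehat I$ in the same way from the seller's bits at $\max\{l-s,0\}$.
\item \emph{Select.} To \emph{evaluate} a price, average $\lceil C_0\e^{-2}\ln T\rceil$ probes of it. Evaluate every point of the net, and let $q$ have the largest value. A price \emph{passes} if its value is at least that of $q$ minus $\e/4$.
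\item \emph{Bisect.} If $r$ fails, use binary search on the grid between $q$ and $r$, evaluating each new point, to find a passing point whose right neighbor fails. This is the new right endpoint. Do the same on the left. Then update $W$ and halve $\e$.
\end{enumerate}
\item Post any price of $W$ in the remaining rounds.
\end{enumerate}

\begin{theorem}\label{thm:bis}
If $\alpha\beta\ge1$, Scouting Bisection has regret at most $CT\e_T$ in every $(\alpha,\beta)$-regular market. This is $O(T^{2/3}/\ln T)$ in case A, $O(T^{1-\alpha/3})$ in case B, and $O(T^{1/2}\ln^{3/2}T)$ in case C.
\end{theorem}

We first bound the scouting error.

\begin{lemma}\label{lem:scout}
Suppose that an epoch starts with $\Gamma\le2\Gs$, $\e\le\Gs/2$ and $W\subset L(\e)$. Then, conditionally on the past, $\E(\operatorname{osc}\mathcal E)^2\le C\psi(\e)/\Lambda(\e)$.
\end{lemma}

\begin{proof}
Take $\delta,\bar m,\bar\mu$ from Lemma~\ref{lem:level}. Since $W=[l,r]\subset L(\e)$, both $1-F(l)/F(r)$ and $1-D(r)/D(l)$ are at most $\delta$. So
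\[
\operatorname{osc}\mathcal E\le\delta\bigl(F(r)|\widehat J-J(r)|+D(l)|\widehat I-I(l)|\bigr).
\]
Before clipping, which only reduces the errors, both estimates are unbiased. Let $M$ be a number such that
\[
\int_0^1\frac{D(r+s)}{\pi(s)}\dif s\le MJ(r),\qquad\int_0^1\frac{F(l-s)}{\pi(s)}\dif s\le MI(l).
\]
The variances are then at most $MJ(r)/n$ and $MI(l)/n$. We have $FJ\le\Gs$, $DI\le\Gs$, and $1/n\le2\Gs/\Lambda(\e)$. By Lemma~\ref{lem:level}(a) and (b),
\[
\Lambda(\e)\,\E(\operatorname{osc}\mathcal E)^2\le CM(\Gs\delta)^2\le CM\min\{\bar m^2,\ \bar m\e/\bar\mu\}.
\]
We show that the right side is at most $C\psi(\e)$.

In cases A and B we have $k>1$ and $k\rho<1$. Thus $1/\pi(s)\le C\sigma^{1-k}(\sigma+s)^k$, and Lemma~\ref{lem:basic}(iii) allows $M=C\sigma(1+\bar m/\sigma)^k$. If $\bar m\le36\sigma$, then $M\bar m^2\le C\sigma^3$. Suppose that $\bar m>36\sigma$. In case A we have $\bar\mu\ge\sqrt\e$, so $M\bar m\e/\bar\mu\le C\sqrt\e/\sigma\le C\sigma^3$. In case B we have $k+1\le1/\rho$ and $\e=\sigma^{1+1/\rho}$, so
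\[
M\bar m\e/\bar\mu\le C\sigma^{1-k}\bar m^{k+1-1/\rho}\e\le C\sigma^{2-1/\rho}\e=C\sigma^3 .
\]

In case C we have $1/\pi(s)\le C(\e+s)\ln T$. If $\alpha\beta=1$ and $1/2\le\rho<1$, then Lemma~\ref{lem:basic}(iii) and $\e\le\bar m$ allow $M=C\bar m\ln T$, while $\bar\mu\ge c\bar m^2$. Otherwise we take $M=C\ln T$ and use $\bar\mu\ge c\bar m$. Either way, $M\bar m\e/\bar\mu\le C\e\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bis}]
We may assume $\Gs\ge\e_T$, since each round costs at most $\Gs$. By Lemma~\ref{lem:basic}(iv), some $q^\circ\in\mathcal P$ has $\Delta(q^\circ)\le\e_T/100$. We track the invariant
\begin{equation}\label{eq:inv}
\e\le\Gs/2,\qquad \mathcal P\cap L(\e/8)\subset W\subset L(\e).
\end{equation}

\emph{Warm-up.} Here a probe of $p$ is a Bernoulli variable with mean $G(p)$. By Bernstein's inequality, with probability at least $1-1/T$, its empirical mean after $j$ sweeps is within $(G(p)+n_0/j)/400$ of $G(p)$, for all $p\in\mathcal P$ and $j\le T$. The complement of this event contributes at most $1$ to the regret.

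On this event, the count at $q^\circ$ shows that there are at most $2n_0/\Gs$ sweeps. They cost $O(\sqrt T\ln T)$. At the last sweep $\Gamma=n_0/j$. Hence $0.98\,\Gs\le\Gamma\le1.01\,\Gs$, and all errors are at most $\Gs/100$. Every retained point has $\Delta\le0.16\,\Gs\le\e$, and every grid point with $\Delta\le\e/8$ is retained. Since $L(\e)$ is an interval, \eqref{eq:inv} holds. From now on we condition on a warm-up with these properties.

\emph{The net contains a good price.} Assume \eqref{eq:inv} and $\e\ge\e_T$. Then $q^\circ\in W$. If it is an endpoint, it belongs to the net. Otherwise suppose, by symmetry, that $q^\circ=l+j/K$ lies in the left half of $W$. The net has a point $q'=l+j'/K$ with $j'\le j\le(1+\nu)j'$. All points of $[q',q^\circ]$ are at distance at least $j'/K$ from the endpoints of $L(\e)$. By Lemma~\ref{lem:level}(c), $|G(q')-G(q^\circ)|\le C\nu\e\ln T\le\e/100$. So the net always contains a price with $\Delta\le\e/32$.

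\emph{Good epochs preserve the invariant.} Call an epoch \emph{good} if $\operatorname{osc}\mathcal E\le\e/32$ and every evaluation is within $\e/64$ of its mean. In a good epoch, the difference of two values is within $\e/16$ of the difference of the gains. Thus $\Delta(q)\le3\e/32$, every passing price has $\Delta\le\e/2$, and every failing price has $\Delta>\e/8$.

The new endpoints pass, so the new interval lies in $L(\e/2)$. The interval $L(\e/8)$ contains $q$ and no failing price, so none of its grid points is discarded. Hence \eqref{eq:inv} holds with $\e/2$ in place of $\e$.

\emph{Regret.} Scouting in an epoch costs at most $2n\Gs\le C\Lambda(\e)$, whether or not \eqref{eq:inv} holds. If all earlier epochs were good, the $O(\ln^2T)$ evaluations take place in $L(\e)$ and cost $O(\e^{-1}\ln^3T)$.

Given that all earlier epochs were good, Lemma~\ref{lem:scout} and the inequalities of Markov and Hoeffding show that the current epoch is bad with probability at most $C\psi(\e)/(\e^2\Lambda(\e))+T^{-2}$. The intervals are nested, so even then all later prices outside scouting lie in $L(\e)$. They cost at most $T\e$. The expected cost of this failure is at most
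\[
CT\psi(\e)/(\e\Lambda(\e))+1/T\le C\Lambda(\e).
\]
If all epochs are good, the last step costs at most $T\e_T$. Altogether, the regret after the warm-up is at most
\[
T\e_T+C\e_T^{-1}\ln^3T+C\sum_{\text{epochs}}\Lambda(\e).
\]
In cases A and B the sum is at most $C\Lambda(\e_T)\le CT\e_T$. In case C it has $O(\ln T)$ terms, each equal to $\sqrt{T\ln T}$. In every case the total, including the warm-up, is $O(T\e_T)$.
\end{proof}

\subsection{Lower Bounds Under Realistic Feedback}

\begin{theorem}\label{thm:lower-real}
Under realistic feedback, $R_T^\star$ is at least $c$ times the rate in the second row of Table~\ref{tab}, even if the seller's distribution is known. Moreover:
\begin{itemize}
\item for $\alpha\beta<1$ and $\alpha\le2$, the bound holds for densities bounded by a constant;
\item for $\alpha=\beta=1$, the bound holds for log-concave densities;
\item for log-concave densities that are positive and at most $3$ on $[0,1]$, the minimax regret is still at least $cT^{2/3}/\ln^3T$.
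\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
The two plateau markets give the same feedback at every price on or near the plateau. Distinguishing them takes order $\e^{-2}$ rounds in the buyer's tail, each costing order $1/N(\e)$. Failing to distinguish them costs order $\e T/N(\e)$. We choose $\e=T^{-1/3}$. In a smooth market, a hidden change of size $\e$ in the tail costs order $\e^2$ per round, which gives $T^{1/2}$. Complete proofs are in Appendices~\ref{app:two}--\ref{app:smooth}.
\end{proof}

\section{Conclusions}

The rates of \cite{CCCFL21} do not depend on irregular distributions. They persist whenever the slopes of the two virtual valuations multiply to less than one, and up to a logarithm for log-concave densities. Compared with \cite{BDFL26}, this shows that in MHR markets the regret for efficiency is polynomially larger than the regret for profit.

Two questions remain under realistic feedback. We do not know the correct power of $\ln T$ in the square-root regime. Also, Scouting Bisection is tuned to $(\alpha,\beta)$, and we have not determined what can be achieved without this knowledge.

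\appendix

\section{A Lemma on Pairs of Markets}\label{app:two}

All our lower bounds use two markets, indexed by $0$ and $1$, that have the same seller.

\begin{lemma}\label{lem:two}
Suppose that both markets are $(\alpha,\beta)$-regular, that $\KL(B_0\|B_1)\le\kappa$, and that $\Delta_0+\Delta_1\ge\eta$ on $[0,1]$.
\begin{enumerate}
\item[(i)] If $\kappa T\le1$, then $R_T^\star\ge\eta T/8$ under full feedback.
\item[(ii)] If $\Delta_0(p)\ge\zeta$ whenever $D_0(p)\ne D_1(p)$, then $R_T^\star\ge\min\{\eta T/8,\ \zeta/\kappa\}$ under realistic feedback.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a learner. Let $R^i$ be its regret in market $i$, and let $\P_i$ be the law of the prices and feedback. Put $X=\min\{\eta T,\sum_t\Delta_0(P_t)\}$. Since $\sum_t\Delta_1(P_t)\ge\eta T-X$,
\[
R^0+R^1\ge\E_0X+\eta T-\E_1X\ge\eta T\bigl(1-\mathrm{TV}(\P_0,\P_1)\bigr).
\]
If $\KL(\P_0\|\P_1)\le1$, Pinsker's inequality gives $\max_iR^i\ge\eta T/8$. In (i) the divergence is at most $\kappa T\le1$.

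In (ii), a round contributes nothing to the divergence if $D_0(P_t)=D_1(P_t)$, and at most $\kappa$ otherwise. Under $\P_0$, the expected number of rounds of the second kind is at most $R^0/\zeta$. So either $R^0>\zeta/\kappa$ or the divergence is at most $1$.
\end{proof}

\section{Markets with a Plateau}\label{app:plateau}

An increasing affine change of all valuations preserves regularity and multiplies the gain by its slope. We may therefore build the markets on a long interval and rescale at the end.

\begin{lemma}\label{lem:plateau}
Let $\alpha\beta\le1$ and let $\e>0$ be small enough. There are two $(\alpha,\beta)$-regular markets, with a common seller $S\le2$ and buyers $B_0,B_1\ge1$, such that:
\begin{enumerate}
\item[(P1)] $G_0'\ge c\e$ and $G_1'\le-c\e$ on $(1,2)$;
\item[(P2)] $D_0=D_1$ on $(-\infty,3]$, and $\KL(B_0\|B_1)\le C\e^2$;
\item[(P3)] $G_0(2)-G_0(3)\ge c$.
\end{enumerate}
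All valuations lie in an interval of length
\[
N(\e)=\begin{cases}C&\text{if }\alpha\beta<1,\\ C\ln(1/\e)&\text{if }\alpha=\beta=1,\\ C\e^{1-\alpha}&\text{if }\alpha\beta=1\text{ and }\alpha>1.\end{cases}
\]
\end{lemma}

We first derive the lower bounds from the lemma. By \eqref{eq:dec}, both gains are nondecreasing to the left of $1$ and nonincreasing to the right of $2$. So (P1) gives $\Delta_0\ge c\e$ for $p\le3/2$ and $\Delta_1\ge c\e$ for $p\ge3/2$. By (P3), $\Delta_0\ge c$ for $p\ge3$. After rescaling to $[0,1]$, Lemma~\ref{lem:two} applies with
\[
\eta=c\e/N(\e),\qquad\zeta=c/N(\e),\qquad\kappa=C\e^2 .
\]
Under full feedback, $\e=cT^{-1/2}$ gives $R_T^\star\ge cT^{1/2}/N(\e)$. Under realistic feedback, $\e=T^{-1/3}$ gives $R_T^\star\ge cT^{2/3}/N(\e)$. These are the first two columns of Table~\ref{tab}, and the terms $T^{1-\alpha/2}$ and $T^{1-\alpha/3}$ of the third.

We now prove the lemma. In each construction, $I$ and $J_i$ are at least $c$ on $[1,3]$, and $g_0\ge c$ on $[2,3]$. Then (P3) follows from $G_0(2)-G_0(3)=\int_2^3g_0I$. For (P1) we use
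\begin{equation}\label{eq:ratio}
G_i'=IJ_i\Bigl(\frac fI-\frac{g_i}{J_i}\Bigr).
\end{equation}

\subsection{A Power-Law Seller and a Pareto Buyer}

Suppose that $\alpha\beta\le1$ and $(\alpha,\beta)\ne(1,1)$, so that $\beta<1$. If $\alpha\le1$, increase it to a value in $(1,\min\{2,1/\beta\})$. This only shrinks the class. Put $n=1/(\alpha-1)$ and $u(p)=n(n+1)/p^2$. The Pareto demand $p^{-n-1}$ on $[1,\infty)$ has virtual value of slope $1/\alpha$, and it satisfies $g/J=u$.

\paragraph{The first buyer.} For small $\xi>0$ we build a bounded buyer that satisfies \eqref{eq:reg} and
\begin{equation}\label{eq:b0}
u\le g_0/J_0\le(1+\xi/2)\,u\qquad\text{on }[1,2].
\end{equation}

If $\alpha\beta=1$, condition the Pareto buyer on $[1,N]$, where $N\ge6$. For the Pareto law, $gD^{\beta-2}$ is constant. Conditioning multiplies it by a constant times $(1-(p/N)^{n+1})^{\beta-2}$, which is increasing. So \eqref{eq:reg} holds. Up to the common normalization, the density is unchanged, while $J=p^{-n}/n$ decreases by at most $(1+1/n)N^{-n}$. Thus \eqref{eq:b0} holds with $N=C\xi^{-1/n}$.

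If $\alpha\beta<1$, let $\widetilde D$ equal $p^{-n-1}$ on $[1,5]$. Continue it so that its inverse hazard rate is continuous at $5$ and affine with slope $1-\beta$ afterwards. This slope exceeds the Pareto slope $1/(n+1)$, so $\widetilde D(p)>p^{-n-1}$ for $p>5$. For $z\ge5$, let $D_z$ follow $\widetilde D$ up to $z$ and then follow the tangent line down to zero. On the support, its inverse hazard rate is continuous with slope at most $1-\beta$. So \eqref{eq:reg} holds.

The integral $\int_5^\infty D_z$ is continuous in $z$. By convexity it is smaller than $\int_5^\infty p^{-n-1}\dif p$ at $z=5$, and it is larger for large $z$. Choose $z$ that gives equality, and set $D_0=D_z$. Then $g_0/J_0=u$ on $[1,2]$, and the support has constant length.

\paragraph{The second buyer.} Let $x(p)=D_0(p)/D_0(3)$. Set $D_1=D_0$ for $p\le3$ and $D_1=D_0x^\e$ for $p>3$. Beyond $3$,
\[
g_1=(1+\e)g_0x^\e,\qquad g_1D_1^{\beta-2}=(1+\e)\,x^{-\e(1-\beta)}\,g_0D_0^{\beta-2},
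\]
so \eqref{eq:reg} still holds. Given $B_0>3$, the variable $x(B_0)$ is uniform on $[0,1]$. Hence
\[
\KL(B_0\|B_1)=D_0(3)\bigl(\e-\ln(1+\e)\bigr)\le\e^2/2,
\]
which gives (P2).

On $[4,5]$ we have $D_0\ge c$ and $x\le1-c$, uniformly in $\xi$. So on $[1,2]$ we have $J_0-J_1\ge c\e$, while $J_0\le1/n$ and $g_1=g_0$. It follows that $g_1/J_1\ge(1+c_1\e)u$ on $[1,2]$, for a constant $c_1>0$ that does not depend on $\xi$. Now set $\xi=c_1\e/4$.

\paragraph{The seller.} Let $F(p)=((p-\xi)/(2-\xi))^n$ on $[\xi,2]$. Then $F^{\alpha-1}$ is concave on $\{F>0\}$, and $f/I=n(n+1)/(p-\xi)^2$. On $(1,2)$, for small $\xi$,
\[
\frac{g_0}{J_0}\le\Bigl(1+\frac\xi2\Bigr)u<(1+\xi)u\le\frac fI\le(1+3\xi)u<(1+4\xi)u\le\frac{g_1}{J_1}.
\]
By \eqref{eq:ratio} this gives (P1). If $\alpha\beta<1$ and $\alpha\le2$, then $n\ge1$ and the support has constant length. In that case all rescaled densities are bounded by a constant.

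\subsection{Log-Concave Densities}

Let $\alpha=\beta=1$, and put $N=3\ln(1/\e)$, $t_0=3$ and $t_1=20$. Buyer $i$ has density proportional to
\[
\tilde g_i(p)=\exp\bigl(-p-\e_i(p-t_i)_+\bigr)\qquad\text{on }[1,N],
\]
where $\e_i>0$ is chosen so that $\int_1^N(e^{-p}-\tilde g_i(p))\dif p=\e$. Both densities are log-concave. They have the same normalizing constant, so $D_0=D_1$ up to $3$.

As $\e\to0$ we have $\e_i=(1+o(1))e^{t_i}\e$. The functions $(e^{-p}-\tilde g_i(p))/\e$ are dominated by $Cpe^{-p}$. They converge to $(p-t_i)_+e^{-(p-t_i)}$, a probability density with mean $t_i+2$. Since $Ne^{-N}=o(\e)$, uniformly for $p\in[1,2]$,
\[
\int_p^N(s-p)\tilde g_i(s)\dif s=e^{-p}-\e(t_i+2-p)+o(\e),\qquad\frac{g_i}{J_i}=1+\e e^p(t_i+2-p)+o(\e).
\]
The coefficient of $\e$ in the ratio is at most $3e^2<23$ for $i=0$, and at least $21e>57$ for $i=1$.

Give the seller the density proportional to $e^{(1+20\e)p}$ on $[-N,2]$. Then $f/I=1+40\e+o(\e)$ on $(1,2)$, and \eqref{eq:ratio} gives (P1).

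Finally, let $y=\ln(g_1/g_0)$. Then $|y(p)|\le C\e p\le1$ on $[1,N]$, so
\[
\KL(B_0\|B_1)=\E\bigl[e^{y(B_0)}-1-y(B_0)\bigr]\le\E\,y(B_0)^2\le C\e^2 .
\]
This completes the proof of Lemma~\ref{lem:plateau}.\qed

\paragraph{Bounded log-concave densities.} For the last claim of Theorem~\ref{thm:lower-real}, extend each unnormalized density to $[-N,N]$ by a constant, continuously: the buyers' to the left of $1$ and the seller's to the right of $2$. The densities remain log-concave. After normalization they are at most $1/(N-2)$, and hence at most $3$ after rescaling.

Property (P2) still holds, and the ratios $f/I$ and $g_i/J_i$ are unchanged on $(1,2)$. Now $I$ and $J_i$ are of order $1/N$ on $[1,3]$. On $[2,3]$ we have $g_0/J_0\ge1$ and $f/I\le(1+O(\e))/(p-1)$. By \eqref{eq:ratio}, (P1) and (P3) hold with $c/N^2$ in place of $c$.

By Lemma~\ref{lem:curv}, $G_0$ is then nondecreasing up to $2$ and nonincreasing after $3$, while $G_1$ is nonincreasing after $1$. After rescaling, Lemma~\ref{lem:two}(ii) applies with $\eta=c\e/N^3$, $\zeta=c/N^3$ and $\kappa=C\e^2$. Taking $\e=T^{-1/3}$ gives regret at least $cT^{2/3}/\ln^3T$.

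\section{Lower Bounds That Hold in Every Class}\label{app:smooth}

It remains to prove, for arbitrary $\alpha\ge\beta$, the bound $cT^{1/3}$ under full feedback and the bound $cT^{1/2}$ under realistic feedback. Let $\gamma=\alpha+1$, $F(p)=p^{1/\gamma}$ and $D(p)=(1-p)^{1/\gamma}$. Both virtual valuations have slope $\alpha+2$. The gain is
\[
G(p)=\frac\gamma{\gamma+1}\bigl(p(1-p)\bigr)^{1/\gamma},
\]
with its unique maximum at $1/2$.

Let $\chi$ be smooth and supported in $[1/4,3/4]$, with $C^2$ norm below a small constant. Then the demands $D_0=D+\chi$ and $D_1=D-\chi$ give $(\alpha,\beta)$-regular markets, and $\KL(B_0\|B_1)\le C\int(\chi')^2$. By \eqref{eq:dec}, their gains are $G+H$ and $G-H$, where
\[
H(p)=F(p)\int_p^1\chi+\chi(p)I(p).
\]
For all $p$ and all $x\in[0,1/6]$,
\begin{equation}\label{eq:sep}
\Delta_0(p)+\Delta_1(p)\ge G_0(\tfrac12+x)+G_1(\tfrac12-x)-2G(\tfrac12)\ge H(\tfrac12+x)-H(\tfrac12-x)-Cx^2 .
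\end{equation}

\paragraph{Realistic feedback.} Let $\chi=\e\chi_0$, where $\chi_0\ge0$ is a fixed nonzero smooth function supported in $[2/3,3/4]$. The difference of the values of $H$ in \eqref{eq:sep} is at least $c\e x$. Taking $x$ to be a small multiple of $\e$ gives $\eta=c\e^2$. Also $\kappa=C\e^2$, and for small $\e$ we have $\Delta_0\ge c$ on $[2/3,3/4]$. With $\e=T^{-1/4}$, Lemma~\ref{lem:two}(ii) gives $R_T^\star\ge cT^{1/2}$.

\paragraph{Full feedback.} Fix a smooth odd function $\chi_1$ supported in $[-1,1]$, nonnegative on $[0,1]$, with $\chi_1(s)=s$ for $|s|\le1/2$. For small $h>0$, let $\chi(p)=c_2h^2\chi_1((p-\frac12)/h)$. A small constant $c_2$ makes its $C^2$ norm small enough. For $x\le h/2$, the difference of the values of $H$ in \eqref{eq:sep} equals
\[
\bigl(F(\tfrac12+x)-F(\tfrac12-x)\bigr)\int_{1/2+x}^1\chi+c_2hx\bigl(I(\tfrac12+x)+I(\tfrac12-x)\bigr)\ge chx .
\]
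Taking $x$ to be a small multiple of $h$ gives $\eta=ch^2$, while $\kappa=Ch^3$. With $h=cT^{-1/3}$, Lemma~\ref{lem:two}(i) gives $R_T^\star\ge cT^{1/3}$.

Together with Appendix~\ref{app:plateau}, this proves Theorems~\ref{thm:lower-full} and~\ref{thm:lower-real}.\qed

\end{document}
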